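\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{A short convergence proof of the Coordinate Descent algorithm\\
for the minimum volume enclosing ellipsoid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tao, Zhang and Lu introduced a Coordinate Descent (CD) algorithm for the
minimum volume enclosing ellipsoid of $m$ points in $\mathbb{R}^n$. Their
main result has three parts: the iterates converge to an optimal solution,
the global rate is sublinear, and the local rate is linear. We derive all
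three from two elementary lemmas, without duality, perturbation theory or
any information about the optimal set. The argument also proves more. The
function values and the iterates converge at a global linear rate, even
when the optimal solution is not unique. From the Kumar--Yildirim initial
point, an $\epsilon$-approximately optimal solution is reached in
$O(n\ln n+n/\epsilon)$ iterations, independently of $m$.
\end{abstract}

\noindent\textbf{Keywords}\quad Minimum Volume Enclosing Ellipsoid;
Coordinate Descent; Linear Convergence

\noindent\textbf{MSC}\quad 90C25, 90C30

\section{Introduction}

The minimum volume enclosing ellipsoid (MVEE) problem asks for the smallest
ellipsoid that contains given points $x_1,\ldots,x_m\in\mathbb{R}^n$. Its
optimality conditions go back to John \cite{John}. It is used to round
polytopes and to detect outliers, and its dual is the D-optimal design
problem of statistics (see \cite{Todd}).

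The problem can be solved by Newton-type methods \cite{SF} or by first-order
methods. Among the latter, Khachiyan \cite{Kh} analyzed the Frank--Wolfe
algorithm, Kumar and Yildirim \cite{KY} supplied a better initial point, and
Todd and Yildirim \cite{TY} analyzed the variant with away steps, known as
the Wolfe--Atwood (WA) algorithm. Ahipasaoglu, Sun and Todd \cite{AST}
showed that the WA algorithm is locally linearly convergent, by applying
Robinson's stability theory \cite{Rob} to a perturbed primal problem. Zhao
\cite{Zhao} made this rate global, using self-concordance and a constant of
facial-distance type. For general objectives of the form $g(Ex)+b^Tx$,
linear rates were obtained from Hoffman's error bound \cite{Hof} by Luo and
Tseng \cite{LT} for exact coordinate minimization, and by Beck and Shtern
\cite{BS} for the away-step Frank--Wolfe algorithm.

Tao, Zhang and Lu \cite{TZL} (see also the later version \cite{TZLG})
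combined the coordinate rule of the WA algorithm with a projected gradient
step. The theorems in Sections 4.1--4.3 of \cite{TZL} state that the
resulting Coordinate Descent (CD) algorithm
\begin{enumerate}
\item[(i)] generates a sequence that converges to an optimal solution;
\item[(ii)] finds an $\epsilon$-approximately optimal solution within an
explicit number of iterations of order $1/\epsilon$, recalled in
\eqref{old};
\item[(iii)] finds one within $P+Q\log_2(1/\epsilon)$ iterations, where $P$
and $Q$ depend on the data.
\end{enumerate}
Each part has its own argument there: coercivity and limit points for (i),
two stages and repeated halving of the error for (ii), and the perturbation
method of \cite{AST} for (iii). The limit-point argument yields convergence
of the whole sequence when the optimal solution is unique. Uniqueness is
asserted in \cite{TZL}, but it can fail (Example \ref{ex}).

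The idea of this paper is to obtain all three parts from one inequality,
\eqref{key}. It bounds the objective gap in terms of \emph{any} vector $d$
that has the right signs and produces the right change of the matrix and of
the total weight. The obvious choice of $d$ gives (ii). A choice with the
fewest nonzero entries gives (i) and (iii). No result of the papers above is
used in the proofs. The classical devices that we borrow are credited where
they occur.

Section 2 sets up the model and Section 3 states the algorithm. Section 4
contains the proof and compares it with earlier ones, and Section 5
concludes. The appendix checks that our bounds imply those of \cite{TZL},
constants included.

\subsection{Notations}

We write $e$ for the vector of ones, $e_j$ for the $j$th unit vector, and
$\triangle_m=\{v\geq0 : e^Tv=1\}$. For $d\in\mathbb{R}^m$, $\supp d$ is the
set of indices of its nonzero entries, $\|d\|_1=\sum_i|d_i|$, and
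$M(d)=\sum_i d_ix_ix_i^T$. The norm $\|\cdot\|$ is the Euclidean norm for
vectors and the Frobenius norm for matrices. The symbols $\prec$ and
$\preceq$ refer to the positive definite order. Superscripts on $u$ count
iterations.

\section{Theory of MVEE}

\subsection{The Dual Model}

Let $x_1,\ldots,x_m$ be nonzero and span $\mathbb{R}^n$. Call $u$
\emph{feasible} if $u\geq0$ and $M(u)\succ0$. The CD algorithm solves
\begin{equation}\tag{$D_1$}
h^*=\inf\{h(u): u\text{ feasible}\},\qquad
h(u)=-\ln\det M(u)+n(e^Tu-1).
\end{equation}
An optimal $u^*$ gives the MVEE $\{x : x^TM(u^*)^{-1}x\leq n\}$ of the
points $\pm x_i$. The problem with a free center reduces to this one in one
more dimension \cite{Kh}. Put
\[
\kappa_i=\kappa_i(u)=x_i^TM(u)^{-1}x_i>0,\qquad\text{so that}\qquad
\nabla_ih(u)=n-\kappa_i .
\]

A common rescaling of the points adds a constant to $h$ and leaves $\kappa$
unchanged. We therefore assume $\|x_i\|\leq1$. A feasible $u$ with $s=e^Tu$
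then satisfies $M(u)\preceq sI_n$ and
\begin{equation}\label{hom}
h(u)=h(u/s)+n(s-1-\ln s)\geq h(u/s)\geq0 .
\end{equation}
Hence $h^*$ is finite, and it equals the infimum of $h$ over the feasible
points of $\triangle_m$.

\subsection{Approximate Optimality}

\begin{definition}
An index $i$ is \emph{eligible} at a feasible $u$ if $u_i>0$ or
$\kappa_i>n$. The \emph{residual} of $u$ is
\[
r(u)=\max\{|\kappa_i/n-1| : i\text{ eligible}\},
\]
and $u$ is \emph{$\epsilon$-approximately optimal} if $r(u)\leq\epsilon$.
\end{definition}

This is the notion used in \cite{AST,TZL}. It says that
$\kappa_i\leq(1+\epsilon)n$ for all $i$, and that
$\kappa_i\geq(1-\epsilon)n$ whenever $u_i>0$.

\section{Coordinate Descent Algorithm}

\begin{algorithm}[H]
\caption{The CD algorithm of \cite{TZL}}
\begin{algorithmic}[1]
\STATE Start from any feasible point $u^0$.
\FOR{$k=0,1,2,\ldots$}
\STATE At $u=u^k$, choose an eligible $j$ with $|\kappa_j-n|=n\,r(u)$.
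\STATE Set $L=\kappa_j\max\{\kappa_j,n\}$ and
       $t_k=\max\{-u_j,\ (\kappa_j-n)/L\}$.
\STATE Set $u^{k+1}=u^k+t_ke_j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Two comments are in order.
\begin{enumerate}
\item Line 3 is the rule analyzed in \cite{TZL}. It takes either the largest
$\kappa_i$ or the smallest $\kappa_i$ with $u_i>0$, whichever violates
optimality more. Ties may be broken arbitrarily. The pseudocode in
\cite{TZL} omits the restriction to eligible indices, but without it the
algorithm can stall (Example \ref{ex}).

\item Call an iteration \emph{full} if $t_k=(\kappa_j-n)/L$, and a
\emph{drop} otherwise. In a drop, $\kappa_j<n$, so $u_j>0$ by eligibility,
and $j$ leaves the support. A full iteration adds at most one index to the
support. Let $m_0=|\supp u^0|$, and let $F_k$ be the number of full
iterations among the first $k$. There are then at most $m_0+F_k$ drops among
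them, which gives the usual count \cite{TY,AST}
\begin{equation}\label{count}
k\leq m_0+2F_k .
\end{equation}
\end{enumerate}

\section{Convergence Analysis}

\subsection{Convergence of the Iterates}

We bound the progress of an iteration from below, and the remaining gap from
above, both in terms of the residual. The first lemma is essentially the
descent estimate of \cite{TZL}, with all types of iteration treated in one
computation.

\begin{lemma}\label{descent}
Let $u$ be feasible, let $r=r(u)$, and let $u^\dagger=u+te_j$ be the next
iterate. Then $u^\dagger$ is feasible and
\begin{equation}\label{d1}
h(u)-h(u^\dagger)\geq\tfrac n2\,r\,|t| .
\end{equation}
If the iteration is full, then
\begin{equation}\label{d2}
h(u)-h(u^\dagger)\geq\tfrac29\min\{r,\tfrac12\}^2 .
\end{equation}
\end{lemma}

\begin{proof}
The step $t$ lies between $0$ and $(\kappa_j-n)/L$. So every $\theta$
between $0$ and $t$ satisfies
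$1+\theta\kappa_j\geq\min\{1,\kappa_j/n\}=\kappa_j^2/L>0$. The eigenvalues
of $M(u)^{-1/2}M(u^\dagger)M(u)^{-1/2}$ are $1+t\kappa_j,1,\ldots,1$. Hence
$u^\dagger$ is feasible, and
\begin{align*}
h(u)-h(u^\dagger)=\ln(1+t\kappa_j)-nt
&=t(\kappa_j-n)-\int_0^t\frac{\kappa_j^2\,\theta}{1+\theta\kappa_j}\,d\theta\\
&\geq t(\kappa_j-n)-\tfrac L2t^2\ \geq\ \tfrac12|t|\,|\kappa_j-n| .
\end{align*}
This is \eqref{d1}. In a full iteration $|t|=nr/L$, and $L\leq n^2(1+r)^2$.
The decrease is then at least $\frac12\bigl(\frac r{1+r}\bigr)^2$, which
gives \eqref{d2}.
\end{proof}

The data enter the linear rate through one constant. Let
$a_i=(x_ix_i^T,1)$, and fix $\gamma>0$ such that
\begin{equation}\label{gamma}
\|d\|_1\leq\gamma\bigl(\|M(d)\|+|e^Td|\bigr)
\quad\text{whenever $(a_i)_{i\in\supp d}$ is linearly independent.}
\end{equation}
Such a $\gamma$ exists because these vectors $d$ form finitely many
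coordinate subspaces, on each of which $\|M(d)\|+|e^Td|$ is a norm. Put
$C=2n\gamma(1+n\gamma)$.

\begin{lemma}\label{gap}
If $u$ is feasible and $r=r(u)\leq\frac12$, then
$h(u)-h^*\leq\min\{3nr,\ Cr^2\}$.
\end{lemma}

\begin{proof}
Let $s=e^Tu$. Since $\sum_iu_i\kappa_i=\tr I_n=n$, we have
$|1-s|=|\sum_iu_i(\kappa_i/n-1)|\leq sr$. Therefore
\begin{equation}\label{mass}
s\leq2,\qquad|1-s|\leq2r .
\end{equation}

By \eqref{hom} it suffices to bound $h(u)-h(v)$ for a feasible
$v\in\triangle_m$. Put $Z=M(v)-M(u)$. For $0\leq\tau\leq1$, the matrix
$W=M(u)+\tau Z$ satisfies $0\prec W\preceq2I_n$. The second derivative of
$-\ln\det W$ in $\tau$ is $\tr(W^{-1}ZW^{-1}Z)$, and diagonalizing $W$ shows
that it is at least $\|Z\|^2/4$. Taylor's formula gives
\[
h(u)-h(v)\leq\tr\bigl(M(u)^{-1}Z\bigr)-n(1-s)-\tfrac18\|Z\|^2 .
\]
Consider the set
\[
D=\{d\in\mathbb{R}^m : M(d)=Z,\ \ e^Td=1-s,\ \
d_i\geq0\text{ whenever }u_i=0\}.
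\]
For every $d\in D$, the first two terms on the right add up to
$\sum_i(\kappa_i-n)d_i$. An eligible index contributes at most $nr|d_i|$ to
this sum. Any other index has $\kappa_i\leq n$ and $d_i\geq0$, so it
contributes at most $0$. Thus
\begin{equation}\label{key}
h(u)-h(v)\leq nr\|d\|_1-\tfrac18\|Z\|^2\qquad\text{for every }d\in D .
\end{equation}

First take $d=v-u\in D$. Then $\|d\|_1\leq1+s\leq3$, and \eqref{key} gives
the bound $3nr$.

Next take $d\in D$ with the fewest nonzero entries. As in Carath\'eodory's
theorem, $(a_i)_{i\in\supp d}$ is linearly independent. Indeed, suppose that
$\sum_iw_ia_i=0$ with $w\neq0$ and $\supp w\subseteq\supp d$. Among the
ratios $d_i/w_i$ with $w_i\neq0$, let $\lambda$ have the least absolute
value. Passing from $d$ to $d-\lambda w$ reverses no sign, so
$d-\lambda w\in D$. It has fewer nonzero entries, a contradiction. Now
\eqref{gamma}, \eqref{mass} and \eqref{key} give
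\[
h(u)-h(v)\leq n\gamma r\,(\|Z\|+2r)-\tfrac18\|Z\|^2
=Cr^2-\tfrac18\bigl(\|Z\|-4n\gamma r\bigr)^2\leq Cr^2 .\qedhere
\]
\end{proof}

From now on, write $r_k=r(u^k)$ and $\Delta_k=h(u^k)-h^*$. By \eqref{d1},
$\Delta_k$ is nonincreasing. The quadratic bound of Lemma \ref{gap} yields a
linear rate by the argument of Polyak \cite{Pol}.

\begin{theorem}\label{iter}
Let $K=\max\{C,4\Delta_0\}$. The iterates of the CD algorithm converge to an
optimal solution $u^*$ of $(D_1)$, and
\[
\Delta_k\leq\Delta_0\exp\Bigl(-\frac{k-m_0}{9K}\Bigr)\quad(k\geq0),\qquad
\|u^k-u^*\|_1=O\Bigl(\exp\Bigl(-\frac k{18K}\Bigr)\Bigr).
\]
\end{theorem}

\begin{proof}
We have $\Delta_k\leq K\min\{r_k,\frac12\}^2$. This follows from Lemma
\ref{gap} if $r_k\leq\frac12$, and from $\Delta_k\leq\Delta_0$ otherwise. By
\eqref{d2}, every full iteration therefore satisfies
$\Delta_{k+1}\leq(1-\frac2{9K})\Delta_k\leq\exp(-\frac2{9K})\Delta_k$. The
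first estimate follows from \eqref{count}.

By \eqref{d1}, $\frac n2r_k|t_k|\leq\Delta_k\leq r_k\sqrt{K\Delta_k}$. Also
$t_k=0$ if $r_k=0$. Hence
\[
\|u^{k+1}-u^k\|_1=|t_k|\leq\tfrac2n\sqrt{K\Delta_k}.
\]
Summing a geometric series shows that $u^k$ converges to some $u^*\geq0$ at
the stated rate. Finally, $\det M(u^k)=\exp\bigl(n(e^Tu^k-1)-h(u^k)\bigr)$
has a positive limit. So $u^*$ is feasible, and $h(u^*)=h^*$ by continuity.
\end{proof}

This proves (i). It also proves that an optimal solution exists, which we
did not assume.

\subsection{Global and Local Convergence Rates}

Both iteration bounds are estimates of the same integral.

\begin{theorem}\label{rate}
For $0<\epsilon\leq1$, the CD algorithm reaches an $\epsilon$-approximately
optimal solution after at most
\begin{equation}\label{new}
m_0+36\Delta_0+18\min\Bigl\{\frac{3n}\epsilon,\ C\ln\frac1\epsilon\Bigr\}
\end{equation}
iterations.
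\end{theorem}

\begin{proof}
Suppose that $r_k>\epsilon$ for all $k<N$. We count the full iterations
among the first $N$. By \eqref{d2}, those with $r_k>\frac12$ each lower $h$
by at least $\frac1{18}$, so there are at most $18\Delta_0$ of them.

The others have $\epsilon<r_k\leq\frac12$, so they occur only if
$\epsilon<\frac12$. For such a $k$, Lemma \ref{gap} shows that the interval
$(\Delta_{k+1},\Delta_k)$ lies in $(0,C/4)$, and that every $z$ in it
satisfies
\[
\frac1{r_k^2}\leq\psi(z):=
\min\Bigl\{\frac1{\epsilon^2},\ \frac{9n^2}{z^2},\ \frac Cz\Bigr\}.
\]
By \eqref{d2} the interval has length at least $\frac29r_k^2$, so the
integral of $\psi$ over it is at least $\frac29$. These intervals are
disjoint, so there are at most $\frac92\int_0^{C/4}\psi$ of them. Splitting
the range of integration at $3n\epsilon$ and at $C\epsilon^2$, respectively,
we get
\[
\int_0^{\infty}\psi\leq\frac{3n}\epsilon+\frac{3n}\epsilon,\qquad
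\int_0^{C/4}\psi\leq C+C\ln\frac1{4\epsilon^2}\leq2C\ln\frac1\epsilon .
\]
In all cases $F_N\leq18\Delta_0+9\min\{3n/\epsilon,\ C\ln(1/\epsilon)\}$. By
\eqref{count}, $N$ is at most \eqref{new}.
\end{proof}

The second term of the minimum proves (iii), with $P=m_0+36\Delta_0$ and
$Q=18C\ln2$. The first term gives (ii) once $\Delta_0$ is estimated.

\subsection{Complexity under the Two Initialization Schemes}

Khachiyan's initialization scheme (KIS) takes $u^0=e/m$. The Kumar--Yildirim
initialization scheme (KYIS), applied to the points $\pm x_i$, works as
follows. For $l=1,\ldots,n$, take $b_l\neq0$ orthogonal to
$y_1,\ldots,y_{l-1}$, and let $y_l$ be a point $x_i$ that maximizes
$|b_l^Tx_i|$. Each $y_l$ receives weight $1/n$, which it may share with
$-y_l$ if that point is also listed. Thus $m_0\leq2n$.

The next estimates are standard. The first is from \cite{Kh}, and the second
is the triangular determinant argument behind \cite{BH,KY}.

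\begin{proposition}\label{init}
Both initial points are feasible. KIS gives $\Delta_0\leq n\ln m$, and KYIS
gives $\Delta_0\leq n\ln n$.
\end{proposition}

\begin{proof}
Let $v\in\triangle_m$ be feasible. For KIS, $M(v)\preceq mM(u^0)$, so
$\det M(v)\leq m^n\det M(u^0)$.

For KYIS, $b_l^Ty_l\neq0$ because the points span $\mathbb{R}^n$. Scale
$b_l$ so that $b_l^Ty_l=1$, and let $B=[b_1,\ldots,b_n]$. The matrix
$B^T[y_1,\ldots,y_n]$ is triangular with unit diagonal, so
$\det(B^TM(u^0)B)=n^{-n}$. Since $|b_l^Tx_i|\leq1$ for all $l$ and $i$, the
positive definite matrix $B^TM(v)B$ has trace at most $n$, and hence
determinant at most $1$. So $\det M(v)\leq n^n\det M(u^0)$.

In both cases $u^0\in\triangle_m$, and the claims follow from \eqref{hom}.
\end{proof}

The number of iterations is therefore at most
\[
m+36n\ln m+\frac{54n}\epsilon\quad\text{with KIS},\qquad
2n+36n\ln n+\frac{54n}\epsilon\quad\text{with KYIS}.
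\]
Proposition \ref{compare} verifies that \eqref{new} never exceeds the bound
stated in \cite{TZL}. This proves (ii).

\subsection{Comparison with Earlier Proofs}

A quadratic bound on the gap is the common core of the earlier linear-rate
proofs, and the simplification lies mainly in how it is obtained. The route
of \cite{AST,TZL} passes to the primal problem, perturbs its constraints,
and then needs the multipliers to move at most linearly with the
perturbation. In \cite{AST} this last step comes from Robinson's theorem.
The route of \cite{BS} first describes the optimal set. It then combines
Hoffman's bound with the optimality conditions and a bound on the gradient,
and it needs a second geometric constant to return to the search direction.

Lemma \ref{gap} is closest in spirit to the analysis of Lacoste-Julien and
Jaggi \cite{LJ} and its successors \cite{PR,LTRJ,Zhao}, which combine a
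lower curvature bound with a width or a facial distance. These papers treat
other algorithms, on other classes of problems. The constant $\gamma$ plays
the role of their geometric constants, and the choice of a minimal support
is familiar from proofs of Hoffman's bound.

Two observations let us do without the theory of those constants. First,
$u+d$ need not be feasible in \eqref{key}. Only the signs of $d$ off the
support of $u$ matter, so Carath\'eodory's elimination applies directly.
Second, the total weight $e^Tu$, in which $h$ has no curvature of its own,
is controlled by the residual through \eqref{mass}. As a result, the
comparison point $v$ need not be optimal, and no property of the optimal set
is used.

\section{Conclusions}

The convergence theory of the CD algorithm follows from one descent estimate
and two choices of $d$ in \eqref{key}. Compared with \cite{TZL}, this
argument
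\begin{enumerate}
\item proves that the iterates converge without assuming uniqueness;
\item gives a global linear rate for the function values and the iterates;
\item removes the factor $1+mu_{\max}$ from the sublinear bound \eqref{old}.
\end{enumerate}
As in earlier work, the linear rate depends on the data. The constant
$\gamma$ is large when an independent subfamily of the $a_i$ is nearly
dependent. The sublinear bound does not involve $\gamma$.

\section{Appendix}

The sublinear bound of \cite[Section 4.2]{TZL} is
\begin{equation}\label{old}
\frac{40n(1+mu_{\max})}\epsilon+\frac n{c_1}\ln\frac{n\ell}{c_1\ln2}+\bar m .
\end{equation}
Here $u_{\max}$ bounds all coordinates of all iterates, and
\[
\begin{array}{llll}
\ell=\ln m, & \bar m=m, & c_1=\dfrac{\ln(2m-1)}{\ln m}-1
 & \text{for KIS }(m\geq2),\\[2ex]
\ell=5\ln n, & \bar m=2n, & c_1=\dfrac{\ln(1+2n^5)}{\ln(1+n^5)}-1
 & \text{for KYIS }(n\geq2).
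\end{array}
\]
We have restored the logarithm in the last denominator. As printed in
\cite{TZL}, that $c_1$ is negative and \eqref{old} is undefined.

\begin{proposition}\label{compare}
For $0<\epsilon\leq1$ and either scheme, $m_0+36\Delta_0+54n/\epsilon$ is at
most \eqref{old}.
\end{proposition}

\begin{proof}
In both cases $m_0\leq\bar m$ and $mu_{\max}\geq e^Tu^0=1$. Also $0<c_1<1$
and $\ell\geq\ln2$, so the middle term of \eqref{old} is positive.

For KIS, the limit $u^*$ satisfies $u^*\leq mu_{\max}u^0$, and $e^Tu^*=1$ by
\eqref{hom}. Hence $\Delta_0\leq n\ln(mu_{\max})\leq n(mu_{\max}-1)$. It
follows that $36\Delta_0+54n/\epsilon\leq(36mu_{\max}+18)n/\epsilon$, which
is less than the first term of \eqref{old}.

For KYIS, the first term of \eqref{old} is at least $54n/\epsilon+26n$, and
$36\Delta_0\leq36n\ln n$. This settles $n=2$, since $36\ln2<26$. For
$n\geq3$, use $1/c_1\geq5\log_2n$. The middle term of \eqref{old} is then at
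least
\[
5n\ln n\cdot\log_2\bigl(25n(\log_2n)^2\bigr)
\geq5n\ln n\cdot\log_2180>36n\ln n .\qedhere
\]
\end{proof}

\begin{example}\label{ex}
Let $n=1$ and $(x_1,x_2,x_3)=(1,-1,\frac12)$. Every $u=(\alpha,1-\alpha,0)$
with $0\leq\alpha\leq1$ has $h(u)=0$, so it is optimal by \eqref{hom}. Thus
the optimal solution of $(D_1)$ need not be unique.

On the same data, start from $u^0=e/3$ and maximize $|\nabla_ih|$ over
\emph{all} indices. The gradient at $u^0$ is $(-\frac13,-\frac13,\frac23)$,
and the step leads to $u^1=(\frac13,\frac13,0)$. The gradient there is
$(-\frac12,-\frac12,\frac58)$. The third index is chosen again, and the
projection returns $u^1$, which is not optimal. The restriction to eligible
indices is therefore necessary.
\end{example}

\end{document}
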